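# A Short Proof of Asymptotic Normality and Efficiency of the NPMLE Based on Partly Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang (1999) proved that the nonparametric maximum likelihood estimator (NPMLE) of a distribution function from partly interval-censored data has an efficient Gaussian limit. We give a short proof. One comparison of likelihoods places the NPMLE within Hellinger distance $O_p(n^{-1/2})$ of the empirical measure of the exact observations, and the limit theorem then follows from second moment bounds and the classical theorem of Donsker. We assume that the proportion of exact observations has a positive limit, that the examination times are independent of the failure time, and that their number has finite mean. Neither continuity of the distributions nor separation of the examination times is required. That separation can be dropped was conjectured by Huang.

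**Keywords and phrases:** Asymptotic normality, efficiency, Hellinger distance, interval censoring, nonparametric maximum likelihood estimation, self-consistency.

## 1. Introduction and description of the data

Let $T>0$ be a failure time with distribution function $F_0$. For a fully observed sample, the NPMLE of $F_0$ is the empirical distribution function, whose limit is given by Donsker's theorem. When every failure time is interval-censored, the rate of convergence can fall to $n^{1/3}$ (Groeneboom and Wellner (1992)). We consider data that consist of two independent samples, of total size $n=n_1+n_2$.

(i) *Exact observations.* These are independent copies $T_1,\dots,T_{n_1}$ of $T$.

(ii) *Interval-censored observations.* Examination times $0\le U_1\le\dots\le U_m<\infty$, whose number $m$ may be random, are drawn independently of $T$. They cut $(0,\infty)$ into a partition $\Pi$ with cells $(0,U_1],(U_1,U_2],\dots,(U_m,\infty)$. Let $I$ be the cell containing $T$. We observe independent copies $I_1,\dots,I_{n_2}$ of $I$. Recording more about the examination times does not change the likelihood for $F_0$.

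Huang (1999, Theorems 3.1 and 3.2) showed that the NPMLE has an efficient Gaussian limit at rate $n^{1/2}$ when $n_1/n$ has a positive limit. For $m=1$ he assumed that $F_0$ is continuous. For general fixed $m$ he also assumed that $F_0$ is strictly increasing, and that the examination times are either finitely supported or continuously distributed with gaps bounded away from zero. He conjectured that the condition on the gaps is unnecessary.

His proof has four parts: a consistency theorem, a limit theorem for infinite-dimensional estimating equations, the Donsker property of classes of ratios indexed by an unknown distribution function, and the inversion of an operator by compactness. It builds on Van der Vaart (1994), who treated a direct sample combined with a sample from a mixture. The self-consistency equation is also the basis of Gu and Zhang (1993) on double censoring, and of Yu, Wong and Li (2001) on a related model of mixed interval censoring. The identity of Van der Laan (1995) shortens such arguments but still calls for consistency and a Donsker condition. Bickel and Ritov (1993) obtained efficiency from direct and indirect samples under weak conditions, using sieve estimators in place of the NPMLE.

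The proof below uses none of these four parts. We compare the NPMLE with the empirical measure of the exact observations, rather than with $F_0$, and find that their Hellinger distance is $O_p(n^{-1/2})$. This bound gives the rate and tightness, and it controls both remainders in the score equation. The only empirical process results needed are those of Glivenko–Cantelli and Donsker for distribution functions on the line.

Several ingredients are borrowed. Bounding a Hellinger distance by a likelihood ratio is a standard device; see Van de Geer (1993). Viewing a maximizer as a small reweighting of an empirical measure is the idea of empirical likelihood (Owen (1990)). The information operator is that of Van der Vaart (1994) and Huang (1999). What is new, to our knowledge, is the Hellinger bound of Proposition 3.2 and the derivation of the theorem from it. Huang's result on the bootstrap is not considered here.

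## 2. Definition of the NPMLE

Let $P$ be the law of $T$, and let $P_n$ be the empirical measure of the exact observations $T_1,\dots,T_{n_1}$. Write
$$Qv=\int v\,dQ,\qquad Q(v\mid C)=\frac{Q(v1_C)}{Q(C)},\qquad \langle g,h\rangle=P(gh),\qquad \|v\|=\sup_x|v(x)|.$$
Put $a=n_1/n$, $b=n_2/n$ and $p_j=P(I_j)$. A sum over $j$ runs from $1$ to $n_2$. A sum over $C$ runs over the cells of $\Pi$ with $P(C)>0$.

The likelihood of a probability measure $Q$ on $(0,\infty)$ is
$$L_n(Q)=\prod_{i=1}^{n_1}Q\{T_i\}\prod_{j=1}^{n_2}Q(I_j).$$
It is a continuous function of the masses of finitely many disjoint sets, so it attains its maximum. The maximum is positive almost surely, since $L_n((P+P_n)/2)>0$. Let $\widehat P$ be any measurably chosen maximizer, and let $\widehat F_n$ be its distribution function. Uniqueness will not be needed.

Given $\Pi$, the cell $C$ is observed with probability $P(C)$. Hence
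$$E\varphi(I)=E\sum_C P(C)\varphi(C),\qquad\text{and in particular}\qquad E\frac1{P(I)}\le\kappa:=1+Em. \tag{2.1}$$

## 3. Asymptotic distribution of the NPMLE

Two conditions are in force throughout.

**Assumption (C1):** $n_1/n\to\alpha_1\in(0,1]$. We put $\alpha_2=1-\alpha_1$.

**Assumption (C2):** $Em<\infty$.

The second condition is automatic when $m$ is fixed.

Let $D[0,\infty)$ be the space of bounded right continuous functions with left limits, under the supremum norm. Weak convergence is understood as in Van der Vaart and Wellner (1996). For $y\in D[0,\infty)$ and a cell $C$ with endpoints $C^-<C^+$, put $y[C]=y(C^+)-y(C^-)$, where $y(0)$ and $y(\infty)$ are read as $0$. Define
$$Ky(t)=E\sum_C P((0,t]\mid C)\,y[C],\qquad \dot S_0y=\alpha_1y+\alpha_2Ky.$$
For $m=1$ and $m=2$, writing out the sum gives Huang's operators.

**Theorem 3.1.** *Suppose that (C1) and (C2) hold, and let $F_0$ be any distribution function on $(0,\infty)$.*

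*(i) The process $n^{1/2}(\widehat F_n-F_0)$ converges weakly in $D[0,\infty)$ to a tight mean zero Gaussian process $Z$. The variance of $Z(t)$, and of every finite linear combination of such variables, equals the information lower bound.*

*(ii) The operator $\dot S_0$ is a bijection of $D[0,\infty)$. Let $\psi_1(x;\cdot)$ and $\psi_2(I;\cdot)$ be the solutions of*
$$\dot S_0\psi_1(t)=1_{[x\le t]}-F_0(t),\qquad \dot S_0\psi_2(t)=P((0,t]\mid I).$$
*Then*
$$\operatorname{Cov}(Z(s),Z(t))=\alpha_1\operatorname{Cov}[\psi_1(T;s),\psi_1(T;t)]+\alpha_2\operatorname{Cov}[\psi_2(I;s),\psi_2(I;t)].$$

This contains Theorems 3.1 and 3.2 of Huang (1999) and confirms his conjecture. The main step is the following bound.

**Proposition 3.2.** *Under (C1) and (C2), the Hellinger distance $H$ defined by*
$$H^2=\int\big(\sqrt{d\widehat P}-\sqrt{dP_n}\big)^2$$
*satisfies $H=O_p(n^{-1/2})$.*

## 4. Self-consistency equations

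For a bounded Borel function $h$ and small $|\theta|$, the measure $\{1+\theta(h-\widehat Ph)\}\,d\widehat P$ is a probability measure. Its log likelihood is maximal at $\theta=0$. Differentiating there gives the equation of Efron (1967) and Turnbull (1976),
$$\widehat Ph=aP_nh+\frac1n\sum_j\widehat P(h\mid I_j). \tag{4.1}$$
Taking $h$ to be the indicator of an observed interval shows that
$$\widehat P(I_j)\ge aP_n(I_j)\qquad\text{for every }j. \tag{4.2}$$

## 5. Proofs

### 5.1. The information operator

For $h\in L_1(P)$ define, at every $x>0$,
$$Mh(x)=E\sum_CP(h\mid C)1_C(x),\qquad Ah=\alpha_1h+\alpha_2Mh.$$
For fixed $\Pi$, the sum is the conditional expectation of $h$ given the cell. Thus $M$ is an average of conditional expectations. It is symmetric, preserves $P$-means, is nonnegative definite on $L_2(P)$, and is a contraction on each $L_r(P)$. By (2.1),
$$\langle g,Ah\rangle=\alpha_1P(gh)+\alpha_2E\{P(g\mid I)P(h\mid I)\},\qquad g,h\in L_2(P). \tag{5.1}$$

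**Lemma 5.1.** *The operator $A$ is invertible on $L_r(P)$ for $r=1,2,\infty$.*

*Proof.* On $L_2$ it is symmetric and bounded below by $\alpha_1$, hence invertible.

Since $\Pi$ is finite, there is an $\varepsilon>0$ for which the event that some cell has $0<P(C)<\varepsilon$ has probability $\beta<\alpha_1$. Write $M=M_0+M_1$, taking the expectation over this event and over its complement, respectively. Then $M_0$ has norm at most $\beta$ on both $L_2$ and $L_\infty$, and $|M_1h|\le P|h|/\varepsilon$. If $h\in L_2$ and $f=Ah$ is bounded, then
$$h=(\alpha_1+\alpha_2M_0)^{-1}(f-\alpha_2M_1h).$$
The inverse is given by the same Neumann series in both spaces, so $h\in L_\infty$. Hence $A$ is invertible on $L_\infty$.

Finally, $A$ on $L_\infty$ is the adjoint of $A$ on $L_1$, and a bounded operator on a Banach space is invertible when its adjoint is. □

Put
$$f_t=1_{(0,t]}-F_0(t),\qquad h_t=A^{-1}f_t.$$
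We take the version of $h_t$ for which $h_t=(f_t-\alpha_2Mh_t)/\alpha_1$ at every point. It is bounded, and $Ph_t=Pf_t=0$.

### 5.2. Preliminary estimates

Define
$$\sigma_n=\frac1n\sum_j\frac1{p_j},\qquad w=\frac1n\sum_j\frac{1_{I_j}}{p_j}-b,$$
and, for bounded Borel $v$,
$$N(v)^2=n\{(P_n-P)v\}^2+P_nv^2+\|v\|^2/n.$$
By (2.1), $\sigma_n=O_p(1)$. If $v$ depends on the data only through the censored sample, then independence of the two samples gives
$$E\{N(v)^2\mid I_1,\dots,I_{n_2}\}\le (2/a)Pv^2+\|v\|^2/n. \tag{5.2}$$
By the conditional Markov inequality, a nonnegative variable is $O_p(1)$, or $o_p(1)$, whenever its conditional mean is.

**Lemma 5.2.**

*(a) The event $\Omega_n=\{P_n(I_j)\ge p_j/2\text{ for all }j\}$ has probability tending to one.*

*(b) $\sup_xw(x)\le o_p(1)$.*

*(c) Let $v_C(x)$ be a fixed measurable function of $(C,x)$ with $|v_C|\le c1_C$. Then*
$$EP\Big(\frac1n\sum_j\frac{v_{I_j}}{p_j}-bE\sum_Cv_C\Big)^2\le\frac{c^2\kappa}n,\qquad \frac1n\sum_j\frac{N(v_{I_j})^2}{p_j^2}=O_p(1).$$

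*Proof.* (a) Chernoff's bound states that a binomial $(k,p)$ variable falls below $kp/2$ with probability at most $e^{-kp/8}$. By (2.1), therefore,
$$\Pr(\Omega_n^c)\le a^{-1}E\sum_Cn_1P(C)e^{-n_1P(C)/8}.$$
Each term of the sum is at most $3$ and tends to zero. Dominated convergence applies by (C2).

(b) By (2.1), $Ew(x)=b\{E\sum_C1_C(x)-1\}\le0$. Moreover,
$$\frac{1_I(x)}{P(I)}=\frac{1_{[I^-<x]}}{P(I)}-\frac{1_{[I^+<x]}}{P(I)}.$$
Both terms are monotone in $x$ and bounded by the integrable variable $1/P(I)$. The Glivenko–Cantelli theorem with integrable weights shows that the centered sum of $k$ independent copies is $o(k)$ almost surely, uniformly in $x$. Since $n_2\le n$, it follows that $\|w-Ew\|=o_p(1)$.

(c) By (2.1), $v_I(x)/P(I)$ has mean $E\sum_Cv_C(x)$. The integral of its variance with respect to $P$ is at most $c^2E\{1/P(I)\}\le c^2\kappa$. This proves the first claim. By (5.2), the conditional mean of the second expression is at most
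$$\frac{c^2}n\sum_j\Big(\frac2{ap_j}+\frac1{np_j^2}\Big)\le c^2\Big(\frac{2\sigma_n}a+\sigma_n^2\Big)=O_p(1).\qquad\square$$

### 5.3. Proof of Proposition 3.2

Let $\hat q^2$ and $q^2$, with $\hat q,q\ge0$, be the densities of $\widehat P$ and $P_n$ with respect to their sum. The identity $\hat q^2-q^2=2q(\hat q-q)+(\hat q-q)^2$ and the Cauchy–Schwarz inequality give, for every bounded $v$,
$$(\widehat P-P_n)v\le2H(P_nv^2)^{1/2}+H^2\sup v. \tag{5.3}$$
Also, since $\log z\le z-1$,
$$P_n\log(\hat q^2/q^2)\le2P_n(\hat q/q-1)=-H^2.$$
On $\Omega_n$ we have $L_n(\widehat P)\ge L_n(P_n)>0$. Taking logarithms yields
$$aH^2\le\frac1n\sum_j\log\frac{\widehat P(I_j)}{P_n(I_j)}.$$
For positive $x,y,p$,
$$\log\frac xy\le\Big(\frac xp-1\Big)+\Big(\frac py-1\Big)=\frac{x-y}p+\frac{(y-p)^2}{py}.$$
Apply this with $x=\widehat P(I_j)$, $y=P_n(I_j)$ and $p=p_j$. On $\Omega_n$ we obtain
$$aH^2\le(\widehat P-P_n)w+\frac2{n^2}\sum_j\frac{N(1_{I_j})^2}{p_j^2}.$$

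Now use Lemma 5.2(c) with $v_C=1_C$. The last term above is $O_p(n^{-1})$. Since $\sum_C1_C=1$ almost everywhere, we also get $EP_nw^2=EPw^2\le\kappa/n$. Thus (5.3) gives
$$(a-\sup w)H^2\le H\,O_p(n^{-1/2})+O_p(n^{-1}).$$
By (C1) and Lemma 5.2(b), $a-\sup w\ge\alpha_1/2$ with probability tending to one. Hence $H=O_p(n^{-1/2})$. □

Applying (5.3) to $\pm v$ gives the form in which the proposition will be used. Simultaneously for all bounded Borel $v$,
$$n^{1/2}|(\widehat P-P)v|\le\Gamma_nN(v),\qquad\text{where }\Gamma_n=(1+n^{1/2}H)^2=O_p(1). \tag{5.4}$$

### 5.4. Proof of Theorem 3.1(i)

Let $Z_n=n^{1/2}(\widehat F_n-F_0)$.

*Finite-dimensional distributions.* Fix $t$ and write $f=f_t$, $h=h_t$. Define
$$S_n(h)=aP_nh+\frac1n\sum_jP(h\mid I_j),$$
$$r_j=\{h-P(h\mid I_j)\}1_{I_j},\qquad u=\frac1n\sum_j\frac{r_j}{p_j}-(h-f).$$
Then $Pr_j=0$ and $Pu=0$. Substitute $\widehat P(h\mid I_j)=P(h\mid I_j)+\widehat Pr_j/\widehat P(I_j)$ in (4.1). Since $\widehat Pf=\widehat F_n(t)-F_0(t)$, the result is the identity
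$$\widehat F_n(t)-F_0(t)=S_n(h)+(\widehat P-P)u-\frac1n\sum_j\frac{(\widehat P-P)r_j\cdot(\widehat P-P)1_{I_j}}{p_j\,\widehat P(I_j)}. \tag{5.5}$$
We bound the two remainders by (5.4), using Lemma 5.2(c) with $v_C=\{h-P(h\mid C)\}1_C$ and with $v_C=1_C$.

On $\Omega_n$, (4.2) gives $\widehat P(I_j)\ge ap_j/2$. The last term of (5.5) is therefore at most
$$\frac{2\Gamma_n^2}{an}\cdot\frac1n\sum_j\frac{N(r_j)N(1_{I_j})}{p_j^2}=O_p(n^{-1})$$
in absolute value, by the Cauchy–Schwarz inequality.

For the middle term, note that $h-f=\alpha_2(h-Mh)$, while $E\sum_C\{h-P(h\mid C)\}1_C=h-Mh$ almost everywhere. Since $b\to\alpha_2$, Lemma 5.2(c) gives $EPu^2\to0$. Also $\|u\|\le2\|h\|\sigma_n+\|h-f\|=O_p(1)$. Hence $N(u)=o_p(1)$ by (5.2), and $(\widehat P-P)u=o_p(n^{-1/2})$ by (5.4).

We have shown that $Z_n(t)=n^{1/2}S_n(h_t)+o_p(1)$ for each $t$. The variable $S_n(h_t)$ is an average of $n$ independent, bounded, centered terms. By the central limit theorem and (5.1), the finite-dimensional distributions of $Z_n$ converge to centered normal laws with covariance
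$$\operatorname{Cov}(Z(s),Z(t))=\langle h_s,Ah_t\rangle. \tag{5.6}$$

*Tightness.* Let $\omega_n(\delta)$ be the supremum of $n_1^{1/2}|(P_n-P)(s,t]|$ over $s<t$ with $F_0(t)-F_0(s)\le\delta$. Donsker's theorem for the uniform empirical process and the quantile transformation give
$$\lim_{\delta\downarrow0}\limsup_n\Pr\{\omega_n(\delta)>\epsilon\}=0\qquad\text{for every }\epsilon>0.$$
For all such $s$ and $t$, (5.4) with $v=1_{(s,t]}$ gives
$$|Z_n(t)-Z_n(s)|^2\le\Gamma_n^2\big\{\omega_n(\delta)^2/a+\delta+n_1^{-1/2}\omega_n(\delta)+n^{-1}\big\}.$$
Thus $Z_n$ is asymptotically uniformly equicontinuous in probability for the totally bounded semimetric $|F_0(s)-F_0(t)|$.

This property and finite-dimensional convergence imply weak convergence, in the supremum norm, to a tight process with paths uniformly continuous for the semimetric (Van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). Such paths belong to $D[0,\infty)$.

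*Efficiency.* Consider the submodels $dP_\theta=(1+\theta g)\,dP$, with $g$ bounded and $Pg=0$. These $g$ are dense among all centered square integrable functions. The scores of an exact and of a censored observation are $g(T)$ and $P(g\mid I)$. By (5.1), the limiting information per observation is $\langle g,Ag\rangle$.

The parameter $\sum_kc_kF_\theta(t_k)$ has derivative $\langle\sum_kc_kf_{t_k},g\rangle=\langle Ah,g\rangle$, where now $h=\sum_kc_kh_{t_k}$. The information lower bound is the supremum of the Cramér–Rao bounds over the submodels. By the Cauchy–Schwarz inequality, with equality at $g=h$, it is
$$\sup_g\frac{\langle Ah,g\rangle^2}{\langle g,Ag\rangle}=\langle h,Ah\rangle.$$
By (5.6), this is the variance of $\sum_kc_kZ(t_k)$. □

**Remark 5.1.** Short censoring intervals cause no difficulty here. They enter the estimates through the weights $1/p_j$, and (2.1) bounds the mean of these weights by the mean number of cells, however close together the examinations are. This is why no separation condition appears.

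### 5.5. Proof of Theorem 3.1(ii)

It remains to express (5.6) through $\dot S_0$. If $\alpha_2=0$, then $A$ and $\dot S_0$ are identity operators and the claim is immediate. Suppose that $\alpha_2>0$.

Put $Vg(t)=P(g1_{(0,t]})$, which defines a one-to-one map from $L_1(P)$ into $D[0,\infty)$. Then
$$Ky=Vk_y,\qquad k_y=E\sum_C\frac{y[C]\,1_C}{P(C)},\qquad P|k_y|\le2\kappa\|y\|.$$
We have $(Vg)[C]=P(g1_C)$ for every cell except the last one, $C_*=(U_m,\infty)$, for which $Pg$ must be subtracted. Hence
$$\dot S_0Vg=V\tilde Ag,\qquad \tilde Ag=Ag-\alpha_2(Pg)e,\qquad e=E\big\{1_{C_*}/P(C_*);\,P(C_*)>0\big\}.$$
Here $0\le Pe\le1$. By Lemma 5.1 and the identity $PAg=Pg$, the equation $\tilde Ag=k$ has the unique solution
$$g=A^{-1}(k+\alpha_2ce),\qquad c=\frac{Pk}{1-\alpha_2Pe},$$
in $L_1(P)$.

Any solution of $\dot S_0\psi=y$ has the form $\psi=(y-\alpha_2Vg)/\alpha_1$ with $g\in L_1(P)$. Substitution shows that such a $\psi$ is a solution exactly when $\tilde Ag=k_y$. Thus $\dot S_0$ is a bijection.

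Now let $\nu$ be a probability measure on $(0,\infty)$ with $\nu(M1)=1$, and take $y(t)=\nu f_t$. Then $y[C]=\nu(C)-P(C)$, so
$$\langle k_y,h\rangle=\nu(Mh)-Ph\qquad\text{for bounded }h.$$
Taking $h=1$ gives $Pk_y=0$. Therefore $g=A^{-1}k_y$ and $Pg=0$, and
$$Vg(t)=\langle g,f_t\rangle=\langle k_y,h_t\rangle=\nu(Mh_t).$$
It follows that
$$\dot S_0^{-1}y(t)=\nu(f_t-\alpha_2Mh_t)/\alpha_1=\nu h_t.$$

Since $M1=1$ almost everywhere, we may take $\nu=\delta_x$ for $P$-almost every $x$, and we may take $\nu=P(\cdot\mid I)$. These choices give, almost surely,
$$\psi_1(T;t)=h_t(T),\qquad \psi_2(I;t)=P(h_t\mid I)+\dot S_0^{-1}F_0(t).$$
The last term is not random. The stated covariance now follows from (5.1) and (5.6). □
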